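# Complexity Dichotomies for Two-Action Graphical Games with Fixed Payoff Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which local payoff tables allow mixed Nash equilibria to be computed efficiently on all graphs. Fix a finite set Γ of rational two-action tables, and let each player apply a table from Γ to a list of other players. Influence need not be mutual. We prove two dichotomies between polynomial time and PPAD-completeness at constant accuracy.

The first covers every Γ without ties at pure profiles, except for a family whose best-response rules are all parities. It proves a conjecture of Papadimitriou and Peng on public goods games. The second covers every Γ, provided that games may also contain players with a dominant action and players who imitate one neighbor at an arbitrary threshold. The classification reveals two tractable classes, *nested* and *binomial*, whose games may have no pure equilibrium. We solve both by eliminating cycles.

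## 1 Introduction

Graphical games (Kearns et al. 2001) describe a large population by a graph and one small payoff table per player. There are two natural ways to make their equilibria easy to compute. The first is to restrict the graph, as in algorithms for trees, junction trees and paths (Kearns et al. 2001; Vickrey and Koller 2002; Elkind et al. 2006). The second is to allow any graph and rely on the payoffs. The NashProp algorithm (Ortiz and Kearns 2002) runs on arbitrary graphs, and its experiments show that the progress made by local propagation depends strongly on the tables.

No efficient method can handle all tables unless PPAD is easy (Daskalakis et al. 2009; Rubinstein 2018; Deligkas et al. 2023). However, Ortiz and Kearns also related NashProp to constraint propagation, and for Boolean constraints we know exactly which local rules are tractable on all graphs (Schaefer 1978). It is natural to ask for the same kind of theorem for Nash equilibria.

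Earlier classifications concern *pure* equilibria, either by graph class (Jiang and Safari 2010) or by the utility function of a public goods game (Papadimitriou and Peng 2021; Gilboa and Nisan 2022; Gilboa 2023). For mixed equilibria, hardness is known for particular tables, such as those of best-shot public goods games (Papadimitriou and Peng 2021; Do Dinh and Hollender 2024). Papadimitriou and Peng conjectured that this hardness extends to all utility functions outside three simple families.

In this work we give two classifications for mixed equilibria of two-action games with directed influence. Theorem 1 uses only the given tables, with no auxiliary players and no sums or shifts of payoffs. It assumes that there are no ties at pure profiles, and excludes one family of parity rules. It applies to every tie-free set of polymatrix tables, and it implies the conjecture. Theorem 2 allows arbitrary tables, and instead adds constant players and one-neighbor imitators, much as conservative constraint satisfaction adds unary constraints (Bulatov 2011).

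The boundary is not determined by best responses to pure strategies. Two sets of tables can induce identical best-response rules and still lie on opposite sides. What matters is the geometry of the indifference conditions. We isolate a single obstruction, called a *switch*, that makes the problem PPAD-hard. Outside two easy cases, its absence forces enough structure to eliminate the cycles of the game one at a time.

## 2 Preliminaries

Let $I=[0,1]$, and let $x_i\in I$ be the probability that player $i$ plays action 1. A *type* is a multilinear polynomial $D(x_1,\dots,x_k)$, $k\ge0$, with rational coefficients. It gives the expected payoff of action 1 minus that of action 0, which is all that matters about a payoff table. A *language* is a finite set $\Gamma$ of types.

A *$\Gamma$-game* gives each player a type in $\Gamma$ and a list of distinct other players as its *inputs*. The graph of the game joins each player to its inputs. Let $\mathrm{BR}(t)$ be $\{1\}$ for $t>0$, $\{0\}$ for $t<0$, and $I$ for $t=0$. A profile is a *Nash equilibrium* if $x_i\in\mathrm{BR}(D_i(x))$ for all $i$. It is an *$\epsilon$-Nash equilibrium* if every regret $\max\{(1-x_i)D_i(x),\,-x_iD_i(x)\}$ is at most $\epsilon$.

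The problem $\mathrm{Nash}(\Gamma)$ is to find an $\epsilon$-Nash equilibrium of a given $\Gamma$-game, with $\epsilon$ given in binary. In $\mathrm{Nash}^+(\Gamma)$, the game may also use the *constant* types $\pm1$ and the *followers* $x-c$, for arbitrary rational $c\in(0,1)$. Both problems are in PPAD, since it suffices to find an almost-fixed point of the Lipschitz map $x_i\mapsto x_i+D_i(x)$, truncated to $I$ (Etessami and Yannakakis 2010).

The irreducible factors of a type over $\mathbb Q$ are multilinear and use disjoint sets of variables. A factor is *active* if it takes both positive and negative values on the cube.

An *interval map* is a nonconstant function $g(x)=(\alpha x+\beta)/(\gamma x+\delta)$ with rational coefficients, denominator positive on $I$, and $g(I)\subseteq I$. Its *comparator* is the bilinear polynomial $(\gamma x+\delta)(y-g(x))$. A family of interval maps is *nested* if it is closed under composition and, for all members $g,h$:

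1. the intervals $g(I)$ and $h(I)$ have disjoint interiors, or one contains the other; and
2. if $h(I)\subseteq g(I)$, then $g^{-1}h$ is a member.

We call a language $\Gamma$:

- **symmetric** if some $t\in I$ satisfies $t\in\mathrm{BR}(D(t,\dots,t))$ for all $D\in\Gamma$;
- **monotone** if no $D\in\Gamma$ has pure profiles $u\le v$ with $D(u)>0>D(v)$;
- **nested** if every active factor has one variable or is a scalar multiple of a comparator, and the maps of these comparators lie in one nested family;
- **binomial** if every active factor has the form $\alpha\prod_j\ell_j-\beta\prod_j(1-\ell_j)$, where $\alpha,\beta>0$ and each $\ell_j$ is $x_j$ or $1-x_j$.

A language is *tie-free* if no type vanishes at a pure profile. Each type then defines a Boolean best-response function, its *rule*. A tie-free language is a *parity language* if all its rules are affine over $\mathrm{GF}(2)$ and at least one depends on two or more inputs. Polymatrix types have degree at most one, so their rules are threshold functions, and they never form a parity language.

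We call a problem *hard* if it is PPAD-complete even for some fixed $\epsilon>0$ and graphs of bounded degree. Both constants may depend on $\Gamma$.

**Theorem 1** *Let $\Gamma$ be a tie-free language that is not a parity language. If $\Gamma$ is symmetric, monotone or nested, then $\mathrm{Nash}(\Gamma)$ is solvable in polynomial time. Otherwise it is hard.*

**Theorem 2** *Let $\Gamma$ be any language. If $\Gamma$ is monotone, nested or binomial, then $\mathrm{Nash}^+(\Gamma)$ is solvable in polynomial time. Otherwise it is hard.*

For example, take a rational $a\in(1/8,3/4)$ and let
$$\Gamma_a=\{\,+1,\ -1,\ \tfrac18+\tfrac x4-y,\ \ a+\tfrac x4-y\,\}.$$
For every $a$, both nonconstant types have the rule "play the opposite of $y$". If $a\ge3/8$, the intervals $[1/8,3/8]$ and $[a,a+1/4]$ have disjoint interiors. The compositions of the two maps, together with the identity, then form a nested family, and $\mathrm{Nash}(\Gamma_a)$ is solvable in polynomial time. If $a<3/8$, the intervals cross and the problem is hard.

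## 3 Algorithms: Cycle Elimination

For a symmetric language, every player plays $t$, which can be taken to be a fixed algebraic number.

Monotone languages are handled by the usual least fixed point argument (Topkis 1979). Set $f_D(v)=1$ exactly when $D(u)>0$ for some pure $u\le v$. This is a monotone choice of best responses, so iterating it from the all-zero profile reaches an equilibrium within $n$ rounds, where $n$ is the number of players.

The other two algorithms share an idea. Along a cycle, the players' strategies can be used to make all of them indifferent, after which they can be removed. Deligkas et al. (2022, Appendix A) use a related idea to solve a weakened circuit problem. Here the removed strategies remain functions of the surviving ones, and we must control those functions.

**Lemma 3** *If $\Gamma$ is binomial, then $\mathrm{Nash}^+(\Gamma)$ is solvable in polynomial time.*

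**Proof:** Followers are binomial. Write each $D_i$ as the product of a sign $s_i$, a polynomial nonnegative on the cube, and its active factors. In log-odds coordinates $X_j=\log(x_j/(1-x_j))$, an active factor has the sign of an affine form $\sum_j\pm X_j+\log(\alpha/\beta)$. Round each constant term to a rational within $\delta$. This amounts to multiplying $\alpha$ by $1+O(\delta)$, so it changes $D_i$ by $O(\delta)$ on the whole cube.

We find a rational vector $X$ such that, for each $i$, either one of the rounded forms of $i$ vanishes, or $X_i$ equals $Ms_i$ times the product of their signs. All regrets are then $O(\delta+e^{-M})$. It suffices to take $\delta$ and $e^{-M}$ to be small multiples of $\epsilon$ and to round the resulting probabilities.

We maintain a set $U$ of *settled* players, initially empty, each with one designated form. The invariant is that the coefficient matrix of these forms in the variables $X_U$ is nonsingular. Setting them to zero expresses $X_U$ as an affine function of the other variables. Substitute this function into the forms of the unsettled players, and draw an arc $j\to i$ if $X_j$ has a nonzero coefficient in a substituted form of $i$.

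If this digraph is acyclic, assign the unsettled variables their required values $\pm M$ in topological order, choosing arbitrarily when a form vanishes. This gives $X$.

Otherwise take a shortest directed cycle $C$, possibly a loop. For each $i\in C$, designate a form containing the variable of its predecessor. A shortest cycle has no chords, so this form contains no other variable of $C$. The Schur complement of the old matrix in the enlarged one therefore has exactly one nonzero entry in each row and column. We may add $C$ to $U$ and keep the invariant.

There are at most $n$ steps. Every substitution solves a subsystem of the original rational system, so Cramer's rule bounds all bit lengths by a polynomial. $\square$

**Lemma 4** *If $\Gamma$ is nested, then $\mathrm{Nash}^+(\Gamma)$ is solvable in polynomial time. In fact, one can find an exact equilibrium whose coordinates have degree at most two over $\mathbb Q$.*

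**Proof:** Let $S$ be the nested family, which we may assume contains the identity. We maintain a set of *free* variables, initially all of them. An *expression* is a constant in $I$ or a term $g(x_j)$ with $g\in S$ and $x_j$ free. The invariant is that each non-free variable equals an expression, and that its player is best responding for all values of the free variables in $I$.

After substitution, each active factor has the sign of a difference of two expressions. Suppose that, for some free player, none of these differences takes both signs. One of its actions is then always a best response, and we fix its variable to that action.

Otherwise choose, for each free player $i$, a factor that takes both signs. This factor can be made to vanish by an equation
$$x_{\lambda(i)}=\text{an expression},\tag{1}$$
where $x_{\lambda(i)}$ is free. If the factor involves one free variable, use a root in $I$. If it has the sign of $g(x_j)-h(x_l)$ with $j\ne l$, then $g(I)$ and $h(I)$ have intersecting interiors. Say $h(I)\subseteq g(I)$; we use $x_j=g^{-1}h(x_l)$.

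Take a cycle $C$ of the map $\lambda$, and impose (1) for all $i\in C$. Each variable of $C$ is on the left of exactly one equation. Following right-hand sides, we reach a constant, a free variable outside $C$, or a closed chain. The composition around a closed chain maps $I$ into itself, so it has a fixed point in $I$. Assign this value to the corresponding variable, choosing 0 if the composition is the identity. All variables of $C$ are now expressions in the remaining free variables, and all players of $C$ are indifferent. The invariant is preserved, and at most $n$ steps occur.

It remains to bound the numbers. In the original variables, each imposed equation is $x_a=c$ for a threshold $c$ of the game, or $x_a=g(x_b)$ for one of the finitely many maps of $\Gamma$. By induction, each nonconstant variable is joined to its free variable by a path of imposed equations. These equations hold identically and are invertible. The variable's map is therefore the product along a *simple* path, which has fewer than $n$ factors $g^{\pm1}$.

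Likewise, each constant is the image under such a product of a seed. A seed is 0, 1, a threshold, or a fixed point of a nonidentity product of $O(n^2)$ factors $g^{\pm1}$. Thus all constants have degree at most two and polynomial bit length. Each sign test compares two such numbers or examines a rational quadratic on $I$. $\square$

## 4 Hardness: Switches

Fix a set of available types that includes $\pm1$. A *gadget* is a finite collection of players of these types, who may also read external inputs. A polynomial $P$ is *implementable* if some gadget has an output player $z$ such that $z\in\mathrm{BR}(P(x))$ in every equilibrium of the gadget, for all inputs $x$ in the cube. Only signs matter, so we freely clear positive denominators.

Throughout this section we assume *negation*: the polynomial $p-x$ is implementable for some rational $p\in(0,1)$. Define:

- $T$, the set of rational $c\in(0,1)$ for which $x-c$ is implementable;
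- $V=T\cup\{0,1\}$;
- $S$, the set of interval maps whose comparators are implementable.

We need three closure properties. The last two use feedback in the manner of (Daskalakis et al. 2009).

1. If $P$ is implementable, so is $-P$: feed the output into $p-x$. In particular, $p\in T$.
2. Every $c\in V$ can be forced. For $c\in T$, the conditions $u\in\mathrm{BR}(y-c)$ and $y\in\mathrm{BR}(c-u)$ imply $y=c$. Hence we may fix variables of an implementable polynomial to values in $V$. In particular, each active factor of an available type is implementable: fix the other variables at a vertex where the cofactor is nonzero.
3. For $g\in S$, the conditions $z\in\mathrm{BR}(y-g(x))$ and $y\in\mathrm{BR}(p-z)$ imply $y=g(x)$. Hence we may substitute $g(x)$ for a variable. It follows that $S$ is closed under composition and that $g(V)\subseteq V$.

A *switch* is an implementable bilinear polynomial $B(x,y)$ such that, for some $b\in\{0,1\}$ and $c\in V$,
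$$B(b,0)\,B(b,1)<0<B(c,0)\,B(c,1).$$
Thus $y$ controls the output when $x=b$ and has no effect when $x=c$. An implementable bilinear polynomial with three corners of one strict sign and the fourth of the opposite sign is a switch, with $c=1-b$.

**Lemma 5** *If there is a switch, then equilibrium computation for the available types is hard.*

**Proof:** We reduce from Pure-Circuit. An instance has nodes and gates, with each node the output of exactly one gate and the nodes of each gate distinct. Nodes must be assigned false, true or $\bot$, subject to two kinds of constraint.

- A NOR gate outputs true if both inputs are false, and false if some input is true.
- A PURIFY gate has one input and two outputs. At least one output is Boolean, and if the input is Boolean then both outputs equal it.

This problem is PPAD-complete even with bounded degree (Deligkas et al. 2022, Theorem 2.1 and Remark 2).

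By renaming the actions of all players, assume $b=0$. By negating $B$, assume $B(c,0),B(c,1)>0$. Call the two affine functions $B(\cdot,0)$ and $B(\cdot,1)$ by the names $L$ and $H$, in the order that makes $L(0)<0<H(0)$. Then
$$H>0\text{ on }[0,c],\qquad L>0\text{ on }[c,1].$$
Let $\sigma=1$ if $H=B(\cdot,1)$, and $\sigma=-1$ otherwise. For a threshold $\theta\in T$ chosen below, write $z=\mathrm{St}(x,t)$ for the gadget
$$y\in\mathrm{BR}(\sigma(t-\theta)),\qquad z\in\mathrm{BR}(B(x,y)).$$
It gives $z\in\mathrm{BR}(L(x))$ if $t<\theta$, and $z\in\mathrm{BR}(H(x))$ if $t>\theta$. If $L(x)$ and $H(x)$ are both positive, it gives $z=1$ for every $t$.

We encode false by 0 and true by $c$. For a small $\eta\in(0,c/2)$, a value is *read* as Boolean if it is at distance at most $\eta$ from a code, and as $\bot$ otherwise. We first build gadgets whose required Boolean outputs equal their codes exactly, in every exact equilibrium.

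*Case $c=1$.* Let $\theta$ be the root of $L$. It lies in $T$ because $L$ is implementable. Pass every input through $\mathrm{BR}(x-\theta)$, so that inputs read as Boolean become exactly 0 or 1.

Now $\mathrm{St}(x,t)$ outputs 1 if either input is 1, and 0 if both are 0. Its negation is NOR.

For PURIFY, use $z=\mathrm{St}(x,x)$ with its internal player $y$, and output $z$ and $y'\in\mathrm{BR}(\sigma(y-\theta))$. A pure input is copied to both outputs. If $y$ is pure, so is $y'$. Otherwise $x=\theta$, and $B(x,y)$ is a proper convex combination of $L(\theta)=0$ and $H(\theta)>0$. Then $z=1$.

*Case $c\in T$.* Let $\theta=c$. Define a gadget $R(x)$, with output $o$, by
$$s\in\mathrm{BR}(x-c),\qquad z=\mathrm{St}(x,t),\qquad o\in\mathrm{BR}(c-z),$$
$$u\in\mathrm{BR}(c-o),\qquad z'=\mathrm{St}(s,u),\qquad t\in\mathrm{BR}(c-z').$$
We claim that $o\le c$ for every $x\in I$. Suppose $o>c$, so that $u=0$.

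- If $x<c$, then $s=0$, $z'=0$ and $t=1$. Since $H(x)>0$, we get $z=1$.
- If $x>c$, then $s=1$, $z'=1$ and $t=0$. Since $L(x)>0$, we get $z=1$.
- If $x=c$, then $z=1$ directly.

In each case $o=0$, a contradiction.

If $x$ is near $c$, then $z=1$ and $o=0$. If $x$ is near 0 and $o<c$, we get successively $s=0$, $u=1$, $z'=1$, $t=0$, $z=0$ and $o=1$, which is impossible. So $o=c$ for $x$ near 0. Thus $R$ negates Boolean inputs and always has its output in $[0,c]$.

For $x,x'\in[0,c]$, define $N(x,x')$, with outputs $o_1,o_2$, by
$$z=\mathrm{St}(x,o_2),\quad z'=\mathrm{St}(x',z),\quad o_1\in\mathrm{BR}(c-z'),\quad o_2\in\mathrm{BR}(o_1-c).$$
If $o_2>c$, then $z=z'=1$ and $o_1=o_2=0$, a contradiction. Hence $o_2\le c$, which forces $o_1\le c$. It follows that $o_1=c$ or $o_2=0$.

If $x=c$ or $x'=c$, then $z'=1$ and both outputs are 0. If $x=x'=0$, then $o_2<c$ would give $z=z'=0$ and $o_1=1$. So in that case $o_2=c$, which forces $o_1=c$.

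Therefore $N(R(x),R(x))$, with two copies of $R$, is PURIFY. The first output of $N(R(R(x)),R(R(x')))$ is NOR.

*Approximation.* Suppose one of the two gadgets had $\epsilon_m$-equilibria, with $\epsilon_m\to0$, whose readings violate its gate. Pass to a subsequence on which the readings are constant and all values, including inputs, converge. The limit is an exact equilibrium, and inputs read as Boolean keep their readings. Its required outputs equal their codes, so they are read correctly for large $m$. This is a contradiction.

Some fixed $\epsilon>0$ thus works for both gadgets. Replacing each gate by its gadget gives a game of bounded degree and completes the reduction. $\square$

The absence of a switch already has a geometric consequence.

**Lemma 6** *If there is no switch, then $S$ is nested.*

**Proof:** For $g,h\in S$, the function $g(y)-h(x)$ is implementable. Suppose the two images have intersecting interiors and neither contains the other. Their endpoints then strictly alternate, so one corner has the opposite sign from the other three. This is a switch.

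If $h(I)\subseteq g(I)$, then $g(y)-h(x)$ has the sign of $\pm(y-g^{-1}h(x))$. Hence $g^{-1}h\in S$. $\square$

## 5 Classification: Tie-Free Languages

Theorem 1 supplies no auxiliary players, so we must first obtain constants from $\Gamma$ itself.

**Lemma 7** *If $\Gamma$ is not symmetric and $\mathrm{Nash}(\Gamma\cup\{\pm1\})$ is hard, then $\mathrm{Nash}(\Gamma)$ is hard.*

**Proof:** For every $t\in I$, some type is nonzero at $(t,\dots,t)$. Also, there are types $D^+$ and $D^-$ with $D^+(0,\dots,0)>0$ and $D^-(1,\dots,1)<0$. By compactness, there is $\delta>0$ such that for every $t$, some type has absolute value at least $\delta$ on all inputs within $\delta$ of $t$. We may require that $D^+$ serves for $t=0$ and $D^-$ for $t=1$. Let $k\ge1$ bound the arities, and take $\epsilon\le\delta^2$.

Start with any fixed $\Gamma$-game having more than $k\lceil1/\delta\rceil$ players. For each type $D$ and each $k$-tuple of distinct players of this game, add a *group* of $k$ players of type $D$, all reading the same initial part of the tuple. In any profile, some tuple has all its values within $\delta$ of one another. So in any $\epsilon$-equilibrium, some group lies within $\epsilon/\delta\le\delta$ of a common pure value.

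A group near 0 can feed two groups of type $D^+$, which are then within $\epsilon/\delta$ of 1. Likewise, a group near 1 can feed two groups of type $D^-$. Repeating this produces any number of approximate constants, with bounded degree and no accumulation of error.

We do not know which initial group is nearly pure, or at which value. Given a $(\Gamma\cup\{\pm1\})$-game, make one copy for each of the constantly many possibilities. In each copy, replace the constant players by approximate constants generated under that assumption. An $\epsilon$-equilibrium of the whole game gives an $O(\epsilon)$-equilibrium of the given game in at least one copy, and we can check which. $\square$

The next lemma treats tables whose rule depends on one input, but whose point of indifference depends on at least two more.

**Lemma 8** *Assume constants and negation. Let $F=(1-y)L(x)+yH(x)$ be an implementable irreducible multilinear polynomial in at least three variables, with $L<0<H$ on the cube. Then there is a switch.*

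**Proof:** The polynomial $F$ has the sign of $y-g(x)$, where $g=-L/(H-L)$ takes values in $(0,1)$. Since $L$ and $H$ are coprime, $g$ depends on all the variables of $F$ other than $y$. By multilinearity, it is nonconstant on some edge of the cube.

That edge gives $h\in S$ with $h(I)\subset(0,1)$. Each interval $h^{n+1}(I)$ lies in the interior of $h^n(I)$, so their endpoints show that $T$ is infinite. In log-odds coordinates, $h$ is a uniform contraction with bounded image. The intervals therefore shrink to a point $x^*$.

Because $T$ is infinite, we can fix all but two arguments of $g$ in $T$ so that the resulting function $G(x,z)$ still depends on both. Its partial derivatives in $x$ and $z$ have the signs of nonzero polynomials $q(z)$ and $r(x)$, respectively. We have $G(V\times V)\subseteq T$, and $G-\lambda$ is implementable for every $\lambda\in T$. Also, $G(v,\cdot)$ and $G(\cdot,v)$ belong to $S$ for all but finitely many $v\in V$.

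Suppose first that every member of $S$ fixes $x^*$. Then $G(x^*,v)=G(v,x^*)=x^*$ for infinitely many $v$, and hence for all $v$. The function $G$ is nonconstant on some edge, say $x=b$. Choose $w\in T$ with $\lambda=G(b,w)\ne x^*$. Then $G-\lambda$ has opposite strict signs at the ends of that edge. For $c=h^n(0)\in T$ with $n$ large, both $G(c,0)$ and $G(c,1)$ are close to $x^*$. Thus $G-\lambda$ is a switch.

Suppose instead that some $f\in S$ moves $x^*$. The points $h^jf(x^*)$ are distinct, since $h$ is injective and $x^*$ is its only periodic point in $I$. Choose one that is not a root of $qr$. For large $n$, the image of $\varphi=h^jfh^n$ contains no root of $qr$. So $G(\varphi(x),\varphi(z))$ is strictly monotone in each variable, in a fixed direction.

Consider the edge from its lowest corner to the lower of the two adjacent corners. Let $\lambda\in T$ be its value at a point of this edge whose free coordinate lies in $T$. Exactly one corner is below $\lambda$, and the other three are above. Subtracting $\lambda$ gives a switch. $\square$

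**Proof of Theorem 1:** Section 3 gives the algorithms. Suppose $\Gamma$ is not symmetric, monotone or nested. By Lemma 7, we may add $\pm1$. Some rule decreases along an edge of the cube, and restricting its type to that edge gives negation. By Lemma 5, it suffices to find a switch.

A Boolean function is affine over $\mathrm{GF}(2)$ exactly when every two-dimensional face has an even number of ones. So a nonaffine rule has a face that is a switch.

Otherwise, since $\Gamma$ is not a parity language, every rule depends on at most one input. Factors use disjoint variables, so the sign of each active factor at the vertices is determined by a single variable $y$. Up to sign, the factor is $(1-y)L+yH$ with $L<0<H$ on the cube.

If some active factor has at least three variables, Lemma 8 applies. If not, every two-variable active factor is a multiple of the comparator of a map in $S$. Since $\Gamma$ is not nested, neither is $S$, and Lemma 6 gives a switch. $\square$

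We can now treat the public goods games of (Papadimitriou and Peng 2021). Players in a directed network decide whether to produce a good at a common rational price $\pi$. Each receives a rational utility $X(j)$, where $j$ counts the producers among itself and its in-neighbors. Put $\Delta_j=X(j+1)-X(j)-\pi$. Their model assumes that no $\Delta_j$ is zero.

They call $X$ *flat* if $\Delta_0<0$, *steep* if all $\Delta_j>0$, and *alternating* if $\Delta_j>0$ exactly for even $j$. They proved PPAD-hardness for the best-shot utility, and conjectured it for all utilities outside these three families (end of their Section 4).

**Corollary 9** *Fix a rational utility $X$ and price $\pi$ without ties. If $X$ is not flat, steep or alternating, then finding an $\epsilon$-Nash equilibrium of public goods games on directed networks is PPAD-hard for some constant $\epsilon>0$, even with bounded degree.*

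**Proof:** A player with $d$ in-neighbors has the type $D_d$ whose value at a pure profile with $j$ ones is $\Delta_j$. Choose $d$ so that the signs of $\Delta_0,\dots,\Delta_d$ are neither constant nor alternating, and let $\Gamma=\{D_0,\dots,D_d\}$.

We have $\Delta_0>0$ and $\Delta_j<0$ for some $j\le d$, so $\Gamma$ is not monotone. It is not symmetric, since $D_0$ requires $t=1$ and $D_j$ forbids it.

The rule of $D_d$ is not affine, so $\Gamma$ is not a parity language. It is not nested either: a tie-free comparator has its vertex signs determined by one variable, so tie-free nested languages have only affine rules. Theorem 1 applies. $\square$

The same hardness follows for the well-supported approximate equilibria used in their paper, since these are in particular $\epsilon$-Nash equilibria.

## 6 Classification: Arbitrary Languages with Followers

We now allow ties and parity rules, and make constants and followers available. Suppose $\Gamma$ is not monotone, so that $D(u)>0>D(v)$ for some $D\in\Gamma$ and pure $u\le v$. Give $D$ constant inputs where $u$ and $v$ agree, and separate followers of $x$ with threshold $p$ elsewhere. This implements $p-x$. Section 4 therefore applies, with $V=\mathbb Q\cap I$.

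**Lemma 10** *In this setting, suppose there is no switch. Then every implementable irreducible bilinear polynomial that depends on both variables and takes both signs is a scalar multiple of the comparator of a map in $S$.*

**Proof:** Write $B=(1-y)L(x)+yH(x)$. Suppose some edge has endpoints of opposite strict signs. Exchanging variables if necessary, it is an edge $x=b$. Since there is no switch, $LH\le0$ at all rational points of $I$, and hence on $I$.

If there is no such edge, a positive corner is opposite a negative one, and the other two corners are zero. Again $LH\le0$ on $I$.

By irreducibility, $L$ and $H$ have no common zero. Neither can change sign in $I$, since their product would then change sign. Up to an overall sign, $L\le0\le H$ and $H-L>0$. Thus $B=(H-L)(y-g(x))$ for the interval map $g=-L/(H-L)$. $\square$

Let $F$ be an active factor with $k\ge3$ variables. Call a zero of $F$ in the open cube *regular* if all $k$ partial derivatives are nonzero there.

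Regular zeros exist. The zero set separates the open cube, so it has dimension $k-1$. Each partial derivative is coprime to $F$, so its common zeros with $F$ have dimension at most $k-2$. Rational points are dense among the regular zeros, since we can solve for one coordinate linearly.

Fix all but two coordinates at a rational regular zero. The resulting bilinear polynomial takes both signs. It is irreducible, because a product of one-variable factors has a vanishing partial derivative at each zero. If there is no switch, Lemma 10 applies to all these restrictions.

**Lemma 11** *In this setting, suppose there is no switch and some active factor $F$ has at least three variables. Then $g(I)=I$ for all $g\in S$.*

**Proof:** Let $E$ be the set of points in $(0,1)$ that are endpoints of an interval $h(I)$ with $h\in S$. If some member of $S$ is not onto, its iterates have strictly decreasing images, so $E$ is infinite. We derive a contradiction.

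Take a rational regular zero $a$. After possibly exchanging the first two coordinates, the zero set contains the curve $(t,g(t),a_3,\dots,a_k)$, $0<t<1$, for some $g\in S$. Along this curve, each partial derivative is a rational function of $t$ that is nonzero at $a_1$. All but finitely many points of the curve are therefore regular. Moving along it, we may assume $a_1\in E$. Say $a_1$ is an endpoint of $h(I)$.

We claim that every $a_j$ is in $E$. Consider the restriction to coordinates 1 and $j$.

- If its zero curve is $x_j=g(x_1)$ with $g\in S$, then $a_j$ is an endpoint of $gh(I)$.
- If it is $x_1=g(x_j)$, then $a_1$ is interior to $g(I)$ and an endpoint of $h(I)$. Lemma 6 forces $h(I)\subseteq g(I)$ and $g^{-1}h\in S$. So $a_j$ is an endpoint of $g^{-1}h(I)$.

For $j=1,2,3$, write $a_j=h_j(b_j)$ with $h_j\in S$ and $b_j\in\{0,1\}$. Moving coordinate $j$ alone from $a_j$ into $h_j(I)$ gives $F$ a fixed strict sign. Two of these three signs agree. Renumbering and negating if necessary, they belong to $j=1,2$ and are positive. Put
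$$B_t(x,y)=F(h_1(x),h_2(y),t,a_4,\dots,a_k).$$
At $t=a_3$ we have $B_t(b_1,b_2)=0$ and $B_t(b_1,1-b_2)>0$. For a rational $c\in(0,1)$ close to $b_1$, we also have $B_t(c,0)>0$ and $B_t(c,1)>0$.

The third partial derivative of $F$ is nonzero at $a$. A small rational change in $t$ therefore makes $B_t(b_1,b_2)$ negative and preserves the three strict inequalities. The resulting $B_t$ is a switch. $\square$

**Proof of Theorem 2:** Section 3 gives the algorithms, since constants and followers are monotone. Suppose $\Gamma$ is not monotone. If there is a switch, Lemma 5 gives hardness. We assume there is none and show that $\Gamma$ is nested or binomial.

If all active factors have at most two variables, Lemmas 6 and 10 show that $\Gamma$ is nested.

Otherwise every map in $S$ is onto, by Lemma 11. Its comparator vanishes at two opposite corners and has opposite signs at the other two, so it is binomial. By Lemma 10, every two-variable active factor is binomial. One-variable active factors always are.

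Let $F$ be an active factor with $k\ge3$ variables. At a rational regular zero, each two-variable restriction is binomial, so its zero curve has slope $\pm1$ in log-odds coordinates. All components of the normal to $\{F=0\}$ in these coordinates thus have the same absolute value.

By density and continuity, the normal is proportional to a fixed sign vector on a small connected piece of the zero set. This piece lies in a hyperplane $\sum_j\pm X_j=\log\kappa$. The number $\kappa$ is rational, because the piece contains a rational profile.

This hyperplane is the zero set of a binomial $G$ in the open cube. Since $F$ is irreducible and shares a $(k-1)$-dimensional set of zeros with $G$, it divides $G$. As $G$ is multilinear and $F$ involves all $k$ variables, the quotient is constant. Hence $F$ is binomial. $\square$

The two theorems leave several cases open. Without followers, we have not classified parity languages or languages with ties. We have not treated more than two actions, or networks in which all influence must be mutual. Finally, nestedness is an exact criterion, but we do not give a procedure for deciding it.
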